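\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tn}{\tilde{n}}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{On the Eigenvalues of the Gaussian\\ Two-parameter Matrix Pencil Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $r$-parameter matrix pencil problem (MPP) asks for the points $\la$ of projective space at which an $(n+r-1)\times n$ pencil $\sum_{i=0}^r\la_iA_i$ loses column rank. In this paper, we study how these eigenvalues are arranged when the entries of the $A_i$ are independent standard complex Gaussian variables. For $r=1$ they are known to repel each other. We prove that for $r=2$ they are asymptotically independent at every scale: for each fixed $k$, the joint density of $k$ eigenvalues, relative to that of $k$ independent uniform points, tends to one as $n\to\infty$, uniformly over all configurations. Firstly, this density is written exactly as an integral over $k\times k$ matrices. The integral is then decoupled into clusters of nearby eigenvalues, and the limiting integral of a cluster is evaluated by means of Stokes' theorem. It follows that the eigenvalues of the two-parameter MPP, and those of the one-parameter Kronecker determinant pencils used to compute them, converge locally to Poisson processes, and the limit laws of their smallest gaps are obtained. Furthermore, we give the exact pair correlation for every $r$, which shows attraction when $r\ge3$, and a central limit theorem for square integrable linear statistics for every $r\ge2$.
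\end{abstract}

\section{Notation}
$A^T$ and $A^*$ are the transpose and conjugate transpose of $A$, and $\|A\|$ is its Frobenius norm. We write $A\otimes B$ and $A\circ B$ for the Kronecker and entrywise products, $[A,B]=AB-BA$, and $e_i$ for the $i$th coordinate vector. $A|_{\cN}$ is the orthogonal compression of $A$ to a subspace $\cN$. A matrix is called Gaussian if its entries are independent with density $\pi^{-1}e^{-|z|^2}$ on $\CC$. The unitary group $U(k)$ carries its Haar probability measure $dQ$. The group $\cR_k$ of complex upper triangular $k\times k$ matrices with unit diagonal carries Lebesgue measure $dR$. Points of complex projective space $\PP^r$ are represented by unit vectors, $\mu$ is the unitarily invariant probability measure on $\PP^r$, and
$$\al(\la,\la')=1-|\la^*\la'|^2.$$
The chordal distance is $\sqrt\al$. For fixed $\la$ and uniform $\la'$, $\al$ has density $r\al^{r-1}$ on $[0,1]$. The letter $C$ stands for constants that may depend on $k$ and $r$, but not on $n$ or on the points considered.

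\section{Introduction}
The multiparameter matrix pencil problem (MPP)
\begin{equation}\label{eqn:Pencil}
A(\la)x=\Big(\sum_{i=0}^r\la_iA_i\Big)x=0,\qquad \la\in\PP^r,\quad 0\ne x\in\CC^n,
\end{equation}
with $A_i\in\CC^{m\times n}$ and $m=n+r-1$, arises in model reduction and system identification \cite{Alsubaie,HKP}. In \cite{Shapiro} it is shown that a generic problem has $\tn=\binom mr$ eigenvalues $\la$. In \cite{Alsubaie,HKP} the generic problem is reduced to $\tn\times\tn$ one-parameter problems, along the lines of Atkinson's theory \cite{Atkinson}. In \cite{GAJ}, which is our starting point, Gungah, Alsubaie and Jaimoukha treat the case $r=2$ in detail. They construct three Kronecker determinants $\Gamma_0,\Gamma_1,\Gamma_2$ and show that, if $\Gamma_0$ is nonsingular, then $\Gamma_0^{-1}\Gamma_1$ and $\Gamma_0^{-1}\Gamma_2$ commute and their joint eigenvalues solve \eqref{eqn:Pencil}. Perturbation theory and homotopy methods are developed in \cite{VDD} and \cite{PV}, and the computation of joint eigenvalues from a single matrix in \cite{HeKP}. Any method that computes all the eigenvalues has to tell them apart. It is therefore natural to ask how they are spaced in a typical problem.

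For $r=1$ and Gaussian coefficients the answer is known. In \cite{Krishnapur} the eigenvalues are shown to form a determinantal process, the spherical ensemble, whose points repel. A central limit theorem is proved in \cite{RV}, and in \cite{AZ} the smallest gap is shown to be of order $n^{-3/4}$. We know of no corresponding results for $r\ge2$. The related problem of the common zeros of $r$ Gaussian polynomials is treated in \cite{BSZ1,BSZ2}. There the zeros repel at short range for $r=1$ and attract for $r\ge3$. For $r=2$ the limiting pair correlation tends to $3/4$ at short range, so the zeros are not Poisson. Other ensembles of commuting matrices are introduced in \cite{McCarthy}. Poisson statistics for the levels of integrable quantum systems, which also come with commuting operators, are predicted in \cite{BT}.

In this paper, we show that the eigenvalues of the Gaussian two-parameter MPP neither repel nor attract in the limit. If $g_k$ is their $k$-point correlation function, normalized so that $g_1=1$, then for every fixed $k$
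$$
\sup|g_k(\la^1,\ldots,\la^k)-1|\longrightarrow0\qquad(n\to\infty),
$$
the supremum being over all distinct points of $\PP^2$. Section~\ref{sec:Gaussian} states the problem and gives an exact integral formula for $g_k$, valid for every $r$, from which the pair correlation follows. Section~\ref{sec:Integrand} expresses the integrand for $r=2$ through commutator operators and bounds it uniformly. These bounds are used in Section~\ref{sec:Decoupling} to decouple clusters of points whose distance is much larger than $n^{-1/2}$. Section~\ref{sec:Solution} evaluates the contribution of one cluster and proves the main result, Theorem~\ref{thm:Main}. Section~\ref{sec:Examples} derives Poisson limits and gap laws, both for \eqref{eqn:Pencil} and for the matrix $\Gamma_0^{-1}\Gamma_1$ of \cite{GAJ}, and gives examples. Section~\ref{sec:Multi} proves a central limit theorem for every $r\ge2$. Section~\ref{sec:Conclusions} concludes.

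\section{The Gaussian MPP}\label{sec:Gaussian}
In this section, we define the correlation functions and reduce them to integrals whose dimension does not depend on $n$.

\begin{prob}\label{prob}
Let $A_0,\ldots,A_r$ be independent Gaussian $m\times n$ matrices, where $m=n+r-1$ and $n\ge2$. For $k\le n$, find the function $g_k$ such that
$$
\EE\sum F(\la^1,\ldots,\la^k)=\tn^k\int Fg_k\,d\mu^{k}
$$
for all measurable $F\ge0$, where the sum is over ordered $k$-tuples of distinct eigenvalues of \eqref{eqn:Pencil}.
\end{prob}

\begin{remark}\label{rem:Generic}
Put $\Xi=[A_0~\cdots~A_r]$, so that $A(\la)x=\Xi(\la\otimes x)$. The eigenpairs are the points where the null space of $\Xi$ meets the Segre variety, which has dimension $m$ and degree $\tn$. By Bertini's theorem there are almost surely $\tn$ such points, all transversal. They form a general hyperplane section of an irreducible nondegenerate curve, so they are in linearly general position in the null space \cite[Chapter~III]{ACGH}. In particular any $n$ of the vectors $\la\otimes x$ are independent. Matrices of corank two have codimension $2r+2>r$, so the $\tn$ eigenvalues are almost surely distinct. Unitary invariance gives $g_1=1$.
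\end{remark}

We first need the moments of correlated determinants. The formula is of the bosonization type familiar in random matrix theory \cite{LSZ}, and we include a proof.

\begin{lemma}\label{lem:Moments}
Let $\Xi$ be a Gaussian $m\times M$ matrix, $M\ge m$, and let $T_1,\ldots,T_k\in\CC^{M\times m}$. Then
$$
\EE\prod_{i=1}^k|\det\Xi T_i|^2=\prod_{j=0}^{k-1}\frac{(m+j)!}{j!}\int_{U(k)}(\det Q)^{-m}\det\big[Q_{ij}T_i^*T_j\big]_{i,j=1}^k\,dQ .
$$
\end{lemma}
\begin{proof}
Let $\tau$ be the wedge product of the $mk$ columns of the matrices $e_i\otimes T_i$. It lies in $(\Lambda^m\CC^M)^{\otimes k}\subset\Lambda^{mk}(\CC^k\otimes\CC^M)$. The map $\tau\mapsto\prod_i\det\Xi T_i$ is linear on the smaller space and is $U(M)$-equivariant. By the Cauchy decomposition of polynomials \cite{Howe}, its image is the irreducible module of highest weight $(k^m)$. By skew duality \cite{Howe}, this module occurs exactly once in $\Lambda^{mk}(\CC^k\otimes\CC^M)$, as the subspace on which $U(k)$ acts by $\det^m$. By Schur's lemma, the expectation is a constant multiple of the squared norm of the projection of $\tau$ onto that subspace. This squared norm is $\int(\det Q)^{-m}\tau^*(Q\tau)\,dQ$, which is the stated integral. If all the $T_i$ equal one isometry, then the integral is $1$ and $|\det\Xi T_1|^2$ is a product of independent Gamma variables with shapes $1,\ldots,m$. This gives the constant.
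\end{proof}

\begin{thm}\label{thm:Formula}
Let $\la^1,\ldots,\la^k\in\PP^r$ be distinct, $k\le n$, and put $a_{ij}=(\la^i)^*\la^j$ and $\al_{ij}=1-|a_{ij}|^2$. For $R\in\cR_k$ put $B=RR^*$. Define
$$
\Phi(Y)=\frac{\det(Y\circ a)}{\det Y},\qquad
\cN=\bigoplus_{i\ne j}e_i\otimes e_j\otimes\{\la^i,\la^j\}^\perp,
$$
$$
h(Q,R)=(\det Q)^{(r-1)(k-1)}\det\big((Q^{-1}\otimes B^T\otimes I_{r+1})|_{\cN}\big)\prod_{i\ne j}\al_{ij}.
$$
Then Problem~\ref{prob} is solved by
\begin{equation}\label{eqn:Formula}
g_k=\gamma_{n,k}\int_{\cR_k}\int_{U(k)}\Phi(Q)^{n-k}\,\Phi(B^{-T})^{-m-k}\,h(Q,R)\,dQ\,dR,
\end{equation}
where
$$
\gamma_{n,k}=\prod_{j=0}^{k-1}\frac{(m+j)!\,(n-1)!}{m!\,(n-1-j)!\,j!\,\pi^j}.
$$
\end{thm}
\begin{proof}
Let $x_1,\ldots,x_k$ be independent uniform unit vectors in $\CC^n$, and put $b_{ij}=x_i^*x_j$ and $y_i=\la^i\otimes x_i$. The $y_i$ have Gram matrix $a\circ b$. Let $\Pi$ be the projection onto their orthogonal complement, and let the columns of $T_i$ be an orthonormal basis of $((\la^i)^\perp\otimes x_i)\oplus(\la^i\otimes x_i^\perp)$. Given that all $\Xi y_i=0$, the matrix $\Xi$ has the law of $\Xi\Pi$. By Remark~\ref{rem:Generic}, the Kac--Rice formula \cite{AW,BSZ1} applies on $(\PP^r\times\PP^{n-1})^k$. Dividing by the $k$th power of the one-point density $m!/\pi^m$, it reads
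\begin{equation}\label{eqn:KR}
g_k=(m!)^{-k}\,\EE_x\Big[\det(a\circ b)^{-m}\,\EE_\Xi\prod_i|\det\Xi\Pi T_i|^2\Big].
\end{equation}

We apply Lemma~\ref{lem:Moments}. The determinant $\det[Q_{ij}T_i^*\Pi T_j]$ is the Gram determinant of the columns of the $e_i\otimes\Pi T_i$ for the sesquilinear form with matrix $Q\otimes I$. Adjoin the $k^2$ vectors $e_i\otimes y_j$. This multiplies the determinant by $(\det Q\det(a\circ b))^k$, and $\Pi$ can then be removed by column operations.

Let $X$ be the span of the $x_i$. The vectors in $e_i\otimes\la^i\otimes X^\perp$ split off and contribute $\det(Q\circ a)^{n-k}$. For each $i$, replace the orthonormal basis of $X\cap x_i^\perp$ by the vectors $x_j$, $j\ne i$. Each replacement multiplies the determinant by $\det b$. Hence
$$
\det[Q_{ij}T_i^*\Pi T_j]=\frac{\det(Q\circ a)^{n-k}\,\mathcal T}{(\det Q\,\det b\,\det(a\circ b))^k},
$$
where, after reordering the tensor factors, $\mathcal T$ is the Gram determinant of the vectors $e_i\otimes x_j\otimes\la^i$ and $e_i\otimes x_j\otimes\la^j$, $i\ne j$, together with orthonormal bases of the spaces $e_i\otimes x_i\otimes\CC^{r+1}$. In the basis $x_j$ of $X$, the form has matrix $Q\otimes b\otimes I_{r+1}$ and these vectors span $\cN^\perp$. Jacobi's identity for complementary minors gives
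$$
\mathcal T=(\det Q\det b)^{(r+1)k}\det\big((Q^{-1}\otimes b^{-1}\otimes I)|_{\cN}\big)\prod_{i\ne j}\al_{ij}.
$$

By the Gram--Schmidt process, $b$ is diagonally congruent to $\hat R^*\hat R$ with $\hat R\in\cR_k$. The columns of $\hat R$ are independent. The free part of column $j$ is a Gaussian vector in $\CC^{j-1}$ divided by the square root of an independent Gamma variable of shape $n-j+1$. Thus $\hat R$ has density
$$(\det b)^n\prod_{j=1}^k\frac{(n-1)!}{(n-j)!\,\pi^{j-1}}.$$
Collecting the factors, the integrand with respect to $dQ\,d\hat R$ is
$$
\gamma_{n,k}\Phi(Q)^{n-k}\Phi(b)^{-m-k}(\det Q\det b)^{(r-1)(k-1)}\det\big((Q^{-1}\otimes b^{-1}\otimes I)|_{\cN}\big)\prod_{i\ne j}\al_{ij}.
$$
This is unchanged by diagonal congruence of $b$, so we may take $b=\hat R^*\hat R$. Finally, let $R$ be the entrywise conjugate of $\hat R^{-1}$. This substitution preserves Lebesgue measure and gives $b=B^{-T}$ and $\det b=1$.
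\end{proof}

From now on $g_k$ denotes the function \eqref{eqn:Formula}. By \eqref{eqn:KR}, it is symmetric and unitarily invariant. Next, we evaluate it for $k=2$.

\begin{thm}\label{thm:Pair}
Let $U\in[0,1]$ and $V\ge0$ be independent, with densities $(n-1)(1-U)^{n-2}$ and $(n+r)(1+V)^{-n-r-1}$. Put $\al=\al_{12}$ and $c=1-\al$. Then
\begin{equation}\label{eqn:Pair}
g_2=\EE\Big[\Big(1+\frac{V-U}{\al}\Big)^{r-1}\mathbf 1_{U<\al}\Big].
\end{equation}
In particular, $g_2=1-c^{n-1}$ for $r=1$, while for $r=2$,
\begin{equation}\label{eqn:Pair2}
g_2=1-\frac{c^{n-1}}n-\frac1{n(n+1)}\sum_{j=0}^{n-2}c^j .
\end{equation}
\end{thm}
\begin{proof}
Put $u=|Q_{12}|^2$, which is uniform on $[0,1]$, and $v=|R_{12}|^2$. Then $\Phi(Q)=1-\al u$ and $\Phi(B^{-T})=1+\al v$. The compression to $\cN$ consists of $r-1$ copies of a $2\times2$ matrix with determinant $((1-u)(1+v)+uv)/\det Q$. Therefore
$$
g_2=(n+r)(n-1)\al^2\int_0^\infty\!\!\int_0^1\frac{(1-\al u)^{n-2}(1+v-u)^{r-1}}{(1+\al v)^{n+r+1}}\,du\,dv.
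$$
Setting $U=\al u$ and $V=\al v$ gives \eqref{eqn:Pair}. For $r=2$ the integral equals $1-\frac{1-c^n}{n\al}+\frac{1-c^{n-1}}{(n+1)\al}$, which is \eqref{eqn:Pair2}.
\end{proof}

\section{The Commutator Operators and Bounds on the Integrand}\label{sec:Integrand}
In this section and the next two, $r=2$, $k$ is fixed and $\ell=k(k-1)/2$. The space $\{\la^i,\la^j\}^\perp$ is now a line, spanned by a cross product. We use this to write $h$ in terms of commutators and to bound the integrand uniformly, even when points collide.

For a uniform unit vector $e\in\CC^3$, the probability that $|e^*\la^i|^2<1/(4k)$ for some $i$ is at most $1/2$. After a rotation, we may therefore assume that $\la^i$ is proportional to $(1,\bar w_i)$, with $w_i\in\CC^2$ and $\|w_i\|^2\le4k$. For $p=1,2$ put
$$
W_p=\operatorname{diag}(w_{1p},\ldots,w_{kp}),\qquad V_p=R^{-1}W_pR,\qquad \omega=\prod_i(1+\|w_i\|^2).
$$
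The matrix $V_p$ is upper triangular with diagonal $W_p$. For $i<j$, let $t_{ij}\in\CC^2$ consist of the $(i,j)$ entries of $V_1$ and $V_2$, and let $t$ be the collection of all $t_{ij}$. On $k\times k$ matrices $\xi$ with zero diagonal, define the commutator operators
$$
\cD_1\xi=[W_1,\xi],\qquad \cD_2\xi=[W_2,\xi],\qquad \cD_0\xi=W_2\cD_1\xi-W_1\cD_2\xi,
$$
and the sesquilinear form
\begin{equation}\label{eqn:Form}
(\xi',\xi)\longmapsto\sum_{p=0}^2\tr\big(((\cD_p\xi')R)^*\,Q^{-1}(\cD_p\xi)R\big).
\end{equation}
Let $h^\flat(Q,R)$ be $(\det Q)^{k-1}$ times the determinant of this form with the term $p=0$ omitted. Finally, put
$$s_{ij}=n\al_{ij},\qquad q(Y)=\sum_{i,j}s_{ij}|Y_{ij}|^2.$$
Note that $\al_{ij}$ and $\|w_i-w_j\|^2$ agree up to a factor $C$.

\begin{lemma}\label{lem:Properties}
The following properties hold.
\begin{enumerate}[label=P.\arabic*]
\item\label{P1} $\Phi(Q)=\omega^{-1}\det(I+\sum_pQ^{-1}W_pQW_p^*)$ and $|\Phi(Q)|\le e^{-q(Q)/(2n)}$.
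\item\label{P2} $\Psi(R):=\Phi(B^{-T})=\omega^{-1}\det(I+\sum_pV_p^*V_p)\ge1+\|t\|^2/\omega$. As $t\to0$,
$$\log\Psi(R)=\sum_{i<j}\frac{t_{ij}^*(I_2+w_iw_i^*)^{-1}t_{ij}}{1+\|w_j\|^2}+O(\|t\|^3).$$
\item\label{P3} $h(Q,R)$ is $(\omega^{-2}\det Q)^{k-1}$ times the determinant of \eqref{eqn:Form}. Moreover, $|h(Q,R)|\le h(I,R)$, $|h^\flat(Q,R)|\le h^\flat(I,R)$, and $h(I,R)$ and $h^\flat(I,R)$ agree up to a factor $C$.
\item\label{P4} For measurable $F\ge0$,
$$\int F(\|t\|^2)h^\flat(I,R)\,dR\le\int_{\CC^\ell}F(\|y\|^2)\prod_{i<j}\big(\|w_i-w_j\|^2+\|y\|^2\big)\,dy.$$
\item\label{P5} $\int e^{-q(Q)/8}\,dQ\le C\prod_{i<j}(1+s_{ij})^{-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The determinant formulas in \ref{P1} and \ref{P2} hold because $Y\circ a$ is diagonally congruent to $Y+\sum_pW_pYW_p^*$. Hadamard's inequality gives $|\Phi(Q)|^2\le\prod_i(1-\sum_j\al_{ij}|Q_{ij}|^2)$, which proves \ref{P1}.

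For \ref{P2}, apply the Gram--Schmidt process to the columns of the matrix obtained by stacking $I,V_1,V_2$. The diagonal entries $(1,w_j)$ of column $j$ are orthogonal to all earlier columns. Hence
$$
\Psi(R)=\prod_j\Big(1+\frac{t_j^*(I+K_jK_j^*)^{-1}t_j}{1+\|w_j\|^2}\Big),
$$
where $t_j$ is the strictly upper part of column $j$, and $K_j$ stacks the leading blocks of order $j-1$ of $V_1$ and $V_2$. This gives the expansion. The largest eigenvalue of $I+K_jK_j^*$ is at most $\det(I+K_j^*K_j)$. It follows that the $j$th factor increases the partial product by at least $\|t_j\|^2/\omega$, which gives the lower bound.

For \ref{P3}, the vector $(1,w_i)\times(1,w_j)$ spans $\{\la^i,\la^j\}^\perp$ and has squared norm $(1+\|w_i\|^2)(1+\|w_j\|^2)\al_{ij}$. Up to sign and order, its entries are the factors by which the $\cD_p$ multiply $\xi_{ij}$. This gives the formula. Up to a phase, $h(Q,R)/h(I,R)$ is the determinant of a compression of a unitary operator, and the same is true for $h^\flat$. The last claim follows from the definition of $\cD_0$, since the $W_p$ are bounded.

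For \ref{P4}, when $Q=I$ the rows of $\xi$ decouple. Thus $h^\flat(I,R)$ is the product over $i$ of the Gram determinants of the row vectors
$$v_{ij}=\big(e_j^TR\,(w_{ip}I-V_p)\big)_{p=1,2},\qquad j\ne i.$$
Let $G_i$ be the Gram determinant of those with $j>i$. Note that $v_{ii}=0$. For $j<i$, the vector $v_{ij}$ equals $(e_j^T(w_{ip}I-V_p))_p$ modulo the $v_{il}$ with $l>j$. Therefore
$$h^\flat(I,R)\le\prod_iG_i\,\prod_{j<i}\big(\|w_i-w_j\|^2+\|t\|^2\big).$$
Let $\rho_i$ be the strictly upper part of row $i$ of $R$. Since $RV_p=W_pR$, row $i$ of $t$ is $(\rho_i(w_{ip}I-V_p))_p$. This is an injective linear function of $\rho_i$, with Gram determinant $G_i$ and with coefficients depending only on $\rho_{i+1},\ldots,\rho_{k-1}$. It carries $G_i\,d\rho_i$ to Lebesgue measure on its range. Integrating over $\rho_1,\rho_2,\ldots$ in this order proves \ref{P4}.

For \ref{P5}, we have $\al_{ij}=\frac12\|\la^i(\la^i)^*-\la^j(\la^j)^*\|^2$. Taking real coordinates of these matrices gives
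\begin{equation}\label{eqn:qComm}
q(Y)=\sum_\beta\|[D_\beta,Y]\|^2
\end{equation}
for some real diagonal matrices $D_\beta$. Multiplying $Q$ by a phase does not change $q(Q)$. For at least half of the phases, the spectrum then avoids the arc of length $\pi/k$ centred at $-1$. On this set, $H=\ii(2(I+Q)^{-1}-I)$ is Hermitian and bounded, $dQ\le C\,dH$, and $q(H)\le Cq(Q)$ by \eqref{eqn:qComm}. Integrating $e^{-q(H)/C}$ over the bounded entries of $H$ proves \ref{P5}.
\end{proof}

By \ref{P1}--\ref{P3}, for $n\ge2k$ the integrand of \eqref{eqn:Formula}, including $\gamma_{n,k}$, is bounded in modulus by
$$\cM(Q,R)=\gamma_{n,k}\,e^{-q(Q)/4}\,(1+\|t\|^2/\omega)^{-n}\,h(I,R).$$

\begin{thm}\label{thm:Tight}
For $n\ge k^2+k$ and all distinct $\la^1,\ldots,\la^k\in\PP^2$, the integral of $\cM$ is at most $C$. Its integral over the set where $q(Q)>K$ or $n\|t\|^2>K$ tends to zero as $K\to\infty$, uniformly in $n$ and in the points.
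\end{thm}
\begin{proof}
We have $\gamma_{n,k}\le Cn^{2\ell}$. By \ref{P3}, and \ref{P4} with $y$ replaced by $y/\sqrt n$, the integral over $R$ of the factors other than $e^{-q(Q)/4}$ is at most
$$
C\prod_{i<j}(1+s_{ij})\int_{\CC^\ell}(1+\|y\|^2)^\ell\Big(1+\frac{\|y\|^2}{Cn}\Big)^{-n}dy.
$$
The condition $n\|t\|^2>K$ corresponds to $\|y\|^2>K$. The last integrand decreases with $n$ and is integrable for $n=2\ell+1$. The product in front is cancelled by \ref{P5}. On the set $q(Q)>K$ we gain a further factor $e^{-K/8}$.
\end{proof}

\section{Decoupling Scheme for Clusters}\label{sec:Decoupling}
In this section, we use Theorem~\ref{thm:Tight} to show that groups of points at distance much larger than $n^{-1/2}$ do not influence each other. Points within a group may be arbitrarily close.

\begin{thm}\label{thm:Decoupling}
Let $r=2$. Consider a sequence of configurations of $k$ distinct points with $n\to\infty$, and a fixed partition of $\{1,\ldots,k\}$ into clusters $\cC$. Suppose that $s_{ij}$ is bounded within clusters and tends to infinity between clusters. Then
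$$g_k(\la^1,\ldots,\la^k)-\prod_{\cC}g_{|\cC|}\big((\la^i)_{i\in\cC}\big)\longrightarrow0.$$
\end{thm}
\begin{proof}
Number the points so that the clusters are consecutive, and partition all matrices accordingly. A prime on a sum or product restricts it to pairs $i<j$ in different clusters. Write
\begin{equation}\label{eqn:Split}
Q=Q_0e^{\ii H},\qquad R=R_0(I+Y),
\end{equation}
where $Q_0$ and $R_0$ are block diagonal, $H$ is Hermitian with zero diagonal blocks, and $Y$ is strictly block upper triangular. Let $V_p^0$ and $t^0$ be the quantities associated with $R_0$. They are the block diagonal parts of $V_p$ and $t$. Let $\Omega_K$ be the set on which $n\|t^0\|^2\le K$ within each cluster, and $s_{ij}|H_{ij}|^2\le K$ and $s_{ij}|Y_{ij}|^2\le K$ between clusters. On $\Omega_K$, both $H$ and $Y$ are $o(1)$.

First, we show that if $q(Q)$ and $n\|t\|^2$ are bounded, then $(Q,R)\in\Omega_K$ for some fixed $K$ and all large $n$. The off-diagonal blocks of $Q$ tend to zero, so \eqref{eqn:Split} holds with a unique $H=o(1)$. Since $q(Q_0)$ is bounded, \eqref{eqn:qComm}, the Leibniz rule and the power series of $\log(Q_0^*Q)$ show that $q(H)$ is bounded. Next,
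\begin{equation}\label{eqn:Sylvester}
(I+Y)(V_p-V_p^0)=[V_p^0,Y]=[W_p,Y]+O(n^{-1/2}\|Y\|).
\end{equation}
Hence $q(Y)^{1/2}=O(1+\|Y\|)$. Since $\|Y\|=o(q(Y)^{1/2})$, it follows that $q(Y)$ is bounded. By Theorem~\ref{thm:Tight}, it is therefore enough to evaluate \eqref{eqn:Formula} on $\Omega_K$ and then let $K\to\infty$. There are four factors to consider, and all estimates below are uniform on $\Omega_K$.
\begin{enumerate}
\item By \eqref{eqn:Sylvester}, $t_{ij}=(w_i-w_j)Y_{ij}+o(n^{-1/2})$ between clusters. Also,
$$(w_i-w_j)^*(I_2+w_iw_i^*)^{-1}(w_i-w_j)=(1+\|w_j\|^2)\al_{ij},$$
since both sides are the squared distance of $(1,w_j)$ from the line spanned by $(1,w_i)$. Thus \ref{P2} gives
$$n\log\Psi(R)=n\log\Psi(R_0)+{\sum}'s_{ij}|Y_{ij}|^2+o(1).$$

\item Let $J$ be the isometry $e_i\mapsto e_i\otimes\la^i$ and put $P=JJ^*$. For any matrix $X$,
$$J^*(X\otimes I)J=X\circ a,\qquad \|(I-P)(X\otimes I)J\|^2=q(X)/n.$$
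Write $H\otimes I=H_1+H_2$, where $H_1$ commutes with $P$ and $H_2$ exchanges its range and null space. Then $H_1=o(1)$ and $H_2=O(n^{-1/2})$. Expanding $E=e^{\ii H}\otimes I$ in powers of $H_2$ gives
$$(I-P)EJ=\ii H_2J+o(n^{-1/2}),\qquad J^*EJ=e^{\ii H\circ a}-\tfrac12J^*H_2^2J+o(n^{-1}).$$
The matrix $Q_0\circ a$ is within $O(n^{-1})$ of a unitary matrix, and $J^*(Q_0\otimes I)(I-P)=O(n^{-1/2})$. Therefore
$$(Q_0\circ a)^{-1}(Q\circ a)=J^*EJ+\ii(Q_0\circ a)^{-1}J^*(Q_0\otimes I)H_2J+o(n^{-1}).$$
The second term is $O(n^{-1})$ and has zero diagonal blocks, hence zero trace. Since $\tr(H\circ a)=\tr H=0$, taking determinants gives
$$\Phi(Q)=\Phi(Q_0)\Big(1-{\sum}'\al_{ij}|H_{ij}|^2+o(n^{-1})\Big).$$

\item In a basis that is orthonormal for the form \eqref{eqn:Form} at $(I,R_0)$, the matrices of that form at $(Q,R)$ and at $(Q_0,R_0)$ are bounded and differ by $o(1)$. Hence
$$h(Q,R)=h(Q_0,R_0)+o(1)\,h(I,R_0).$$
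At $(Q_0,R_0)$ the form splits over the blocks of $\xi$. On an off-diagonal block $(\cC,\cC')$, make the unimodular substitution $\eta=\xi R_0$. Then $(\cD_p\xi)R_0=\cD_p\eta+O(n^{-1/2}\|\eta\|)$, and the error is negligible compared with $\|\cD_1\eta\|+\|\cD_2\eta\|$. For the same reason, the cross products $(1,w_i)\times(1,w_j)$ are constant on the block up to relative error $o(1)$. With its share of $\omega$, the block therefore contributes
$$(1+o(1))(\det Q_\cC)^{-|\cC'|}\prod_{i\in\cC,\,j\in\cC'}\al_{ij}.$$
Writing $h_\cC$ for the function $h$ of the cluster $\cC$, we obtain
$$h(Q_0,R_0)=(1+o(1))\,{\prod}'\al_{ij}^2\,\prod_\cC h_\cC(Q_\cC,R_\cC).$$
This also applies with $Q_0=I$.

\item The quotient of $U(k)$ by its diagonal subgroup has volume $v_k=\prod_{j<k}\pi^j/j!$ in the invariant metric that equals $\sum_{i<j}|dQ_{ij}|^2$ at the identity. Hence $v_k\,dQ=(1+o(1))\prod_\cC v_{|\cC|}\,dQ_0\,dH$. Also, $dR=dR_0\,dY$ and $\gamma_{n,k}\sim(n/\pi)^{2\ell}v_k$.
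\end{enumerate}
Both $\Phi(Q_0)$ and $\Psi(R_0)$ factor over the clusters. Combining the four items, the integrand becomes the product of the integrands of the clusters and of
$${\prod}'\Big(\frac{s_{ij}}\pi\Big)^2e^{-s_{ij}(|H_{ij}|^2+|Y_{ij}|^2)}.$$
The error is $o(1)$ times the same product with the majorants $\cM$ of the clusters in place of their integrands. The displayed density integrates over $\Omega_K$ to a power of $1-e^{-K}$. Applying Theorem~\ref{thm:Tight} to each cluster, and letting $n\to\infty$ and then $K\to\infty$, completes the proof.
\end{proof}

\section{The Correlation Functions when $r=2$}\label{sec:Solution}
It remains to treat a single cluster. For distinct $z_1,\ldots,z_k\in\CC^2$, let $Z_p=\operatorname{diag}(z_{1p},\ldots,z_{kp})$, and define
\begin{equation}\label{eqn:Flat}
S(Y)=\sum_{p=1}^2\tr(Y^{-1}Z_pYZ_p^*),\qquad
\cI(z)=\frac{v_k}{\pi^{2\ell}}\int\!\!\int e^{S(Q)-S(B)}h^\flat_z(Q,R)\,dQ\,dR,
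\end{equation}
where $h^\flat_z$ is $h^\flat$ with $Z_p$ in place of $W_p$.

\begin{lemma}\label{lem:Micro}
Let $w_i=z_i/\sqrt n$. Then $g_k-\cI(z)\to0$, uniformly over distinct $z_1,\ldots,z_k$ in any bounded set.
\end{lemma}
\begin{proof}
We have $h^\flat_z=n^{2\ell}h^\flat$, $S(B)=S(I)+n\|t\|^2$ and $\operatorname{Re}S(Q)\le S(I)$. Since $q(Q)$ is bounded, the integrands of \eqref{eqn:Formula} and \eqref{eqn:Flat} are both $O(\cM)$. By Theorem~\ref{thm:Tight}, we may restrict them to the set $n\|t\|^2\le K$. There $W_p$ and $V_p$ are $O(n^{-1/2})$, and \ref{P1} and \ref{P2} give
$$\Phi(Q)^{n-k}\Psi(R)^{-m-k}=(1+O(n^{-1}))\,e^{S(Q)-S(B)}.$$
Since $\omega=1+O(n^{-1})$ and $W_p=O(n^{-1/2})$, \ref{P3} and the definition of $\cD_0$ give $h(Q,R)=h^\flat(Q,R)+O(n^{-1})h^\flat(I,R)$. The two integrands therefore differ by $O(\cM/n)$ on this set.
\end{proof}

The next result explains what is special about two parameters. Only for $r=2$ does $\cN$ have dimension $2\ell$, the real dimension of $\cR_k$, and in this case $h^\flat_z$ is a Jacobian. The idea of absorbing such a determinant into a change of variables goes back to the Nicolai map of supersymmetric field theory \cite{Nicolai,PS}.

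\begin{thm}\label{thm:Scale}
For distinct $z_1,\ldots,z_k\in\CC^2$, the value $\cI(\sqrt\tau z)$ does not depend on $\tau>0$.
\end{thm}
\begin{proof}
On $\cR_k\times U(k)$, which has real dimension $2\ell+k^2$, define
$$G=B^{-1}Q,\qquad M=\sum_p[Z_p^*,\,Q^{-1}Z_pB].$$
The matrix $M$ has zero diagonal, $\det G=\det Q$, and
$$\tr(GM)=S(Q)-S(B).$$
Let $(dM)$ be the wedge product of the differentials of the $2\ell$ off-diagonal entries of $M$, and $(dG)$ that of all $k^2$ entries of $G$. We claim that
\begin{equation}\label{eqn:Jacobian}
\frac{(dM)\wedge(dG)}{\det G}=c_k\,h_z^\flat(Q,R)\,dR\,dQ,
\end{equation}
where $c_k\ne0$ depends only on $k$.

Put $\eta=dB\,B^{-1}$. Since $Q^{-1}=G^{-1}B^{-1}$, we have, modulo the entries of $dG$,
$$dM\equiv\sum_p\big[Z_p^*,\,Q^{-1}[Z_p,\eta]B\big].$$
The right side is a linear function of the off-diagonal entries of $\eta$, and its matrix is that of the form defining $h^\flat_z$. Hence
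$$(dM)\wedge(dG)=(\det Q)^{1-k}\,h^\flat_z\,\bigwedge_{i\ne j}\eta_{ij}\wedge(dG).$$
Now $\eta=dR\,R^{-1}+R(dR^*R^{-*})R^{-1}$. Its strictly lower part is a unipotent linear transform of $dR^*$. Modulo $dR^*$, its strictly upper part is a unipotent linear transform of $dR$. Thus $\bigwedge\eta_{ij}$ is a nonzero constant times Lebesgue measure on $\cR_k$. Since this form has top degree in $R$, we may replace $dG$ by $B^{-1}dQ$. The wedge product of the entries of the latter is a nonzero constant times $(\det Q)^k$ times Haar measure. This proves \eqref{eqn:Jacobian}.

Replacing $z$ by $\sqrt\tau z$ replaces $M$ by $\tau M$. So $\cI(\sqrt\tau z)$ is a constant times the integral of
$$\Theta_\tau=\tau^{2\ell}e^{\tau\tr(GM)}\,\frac{(dM)\wedge(dG)}{\det G}.$$
Number the off-diagonal entries as $M_1,\ldots,M_{2\ell}$, and put $\vartheta=\sum_j(-1)^{j-1}M_j\bigwedge_{i\ne j}dM_i$. Since $\tr(GM)$ is linear in $M$,
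$$
\tau\frac{\partial\Theta_\tau}{\partial\tau}=\big(2\ell+\tau\tr(GM)\big)\Theta_\tau
=d\Big(\tau^{2\ell}e^{\tau\tr(GM)}\,\frac{\vartheta\wedge(dG)}{\det G}\Big).
$$
Apart from the exponential, all these forms have coefficients of polynomial growth in $R$. The exponential has modulus at most $e^{-\tau\|t\|^2}$, where $t$ is now formed from the $Z_p$. The relations $(z_i-z_j)R_{ij}=\sum_{i\le l<j}R_{il}t_{lj}$ bound $\|R\|$ by a polynomial in $\|t\|$. The forms therefore decay faster than any power of $\|R\|$, and Stokes' theorem shows that the derivative in $\tau$ vanishes.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:Main}
Let $A_0,A_1,A_2$ be independent Gaussian $(n+1)\times n$ matrices. For every fixed $k$,
$$\lim_{n\to\infty}\ \sup\big|g_k(\la^1,\ldots,\la^k)-1\big|=0,$$
where the supremum is over all distinct $\la^1,\ldots,\la^k\in\PP^2$.
\end{thm}
\begin{proof}
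First, we show that $\cI(z)=1$. By Lemma~\ref{lem:Micro} and Theorem~\ref{thm:Scale}, for each $\tau=1,2,\ldots$ we can choose $n>\tau$ such that, at $w=\sqrt{\tau/n}\,z$, the value of $g_k$ is within $1/\tau$ of $\cI(z)$. Along this sequence $s_{ij}\to\infty$ for all $i\ne j$. Theorem~\ref{thm:Decoupling}, with clusters of size one, gives $g_k\to1$. Hence $\cI(z)=1$.

Next, take any sequence of configurations with $n\to\infty$. Pass to a subsequence on which every $s_{ij}$ converges in $[0,\infty]$. Since $\sqrt\al$ is a metric, having a finite limit is an equivalence relation, and Theorem~\ref{thm:Decoupling} applies to its classes. Rotate each cluster so that one of its points has $w=0$. By Lemma~\ref{lem:Micro}, its correlation function tends to $1$. Thus $g_k\to1$ along the subsequence, which proves the theorem.
\end{proof}

\section{Consequences for the Solution Algorithm and Examples}\label{sec:Examples}
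Since Theorem~\ref{thm:Main} is uniform, it applies to sets of any shape. For Gaussian coefficients the Kronecker determinant $\Gamma_0$ is almost surely nonsingular, and the eigenvalues of $\Gamma_0^{-1}\Gamma_1$ are the $\tn=n(n+1)/2$ ratios $\la_1/\la_0$ \cite{GAJ,HKP}. We therefore obtain the local statistics of the matrix that the algorithm of \cite{GAJ} works with, as well as those of the MPP.

\begin{thm}\label{thm:Poisson}
For the Gaussian two-parameter MPP, the following hold as $n\to\infty$.
\begin{enumerate}
\item If $E_n\subset\PP^2$ are Borel sets with $\tn\mu(E_n)\to\beta<\infty$, then the number of eigenvalues in $E_n$ converges in law to a Poisson variable with mean $\beta$.
\item The points $\sqrt n\,(\la_1/\la_0,\la_2/\la_0)$ converge in law to the Poisson process on $\CC^2$ with intensity $\pi^{-2}$.
\item For fixed $\zeta_0\in\CC$, the points $\sqrt{\tn}\,(\zeta-\zeta_0)/(1+|\zeta_0|^2)$, where $\zeta$ runs over the eigenvalues of $\Gamma_0^{-1}\Gamma_1$, converge in law to the Poisson process on $\CC$ with intensity $\pi^{-1}$.
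\item Let $\delta$ be the smallest chordal distance between eigenvalues of the MPP, and let $\delta'$ be the smallest chordal distance in $\PP^1$ between eigenvalues of $\Gamma_0^{-1}\Gamma_1$. Then, for $x>0$,
$$\Pr\big(\sqrt{\tn}\,\delta>x\big)\to e^{-x^4/2},\qquad \Pr\big(\tn\,\delta'>x\big)\to e^{-x^2/2}.$$
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem~\ref{thm:Main}, the $k$th factorial moment of the number of eigenvalues in $E_n$ tends to $\beta^k$. Likewise, the joint factorial moments for disjoint sets converge to those of independent Poisson variables. This proves Part~1. Parts~2 and~3 follow, because $\mu$ has density $2\pi^{-2}(1+\|w\|^2)^{-3}$ in affine coordinates and $\la_1/\la_0$ has density $\pi^{-1}(1+|\zeta|^2)^{-2}$ under $\mu$.

For Part~4, count the unordered pairs at distance at most $x/\sqrt{\tn}$ in $\PP^2$, or at most $x/\tn$ after projection to $\PP^1$. A uniform point is this close to a given point with probability $2\beta/\tn^2$, where $\beta=x^4/2$ or $\beta=x^2/2$, respectively. The $j$th factorial moment of the count is a sum over graphs with $j$ labelled edges and no isolated vertices. By Theorem~\ref{thm:Main}, the graph with disjoint edges contributes $\beta^j+o(1)$. Any other graph, with $v$ vertices and $u$ components, has $v>2u$ and contributes $O(\tn^{\,v}\tn^{-2(v-u)})=o(1)$. The count is therefore asymptotically Poisson with mean $\beta$.
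\end{proof}

\begin{remark}
Part~4 measures the loss of separation caused by passing to one of the one-parameter MPPs: the smallest gap falls from order $n^{-1}$ to order $n^{-2}$. An unstructured Gaussian pencil of the same size $\tn$ has smallest gap of order $n^{-3/2}$ \cite{AZ}.
\end{remark}

\subsection{Example 1}
For $r=2$ and $k=2$, \eqref{eqn:Pair2} shows that the supremum in Theorem~\ref{thm:Main} is exactly $2/(n+1)$. Since $\int c^jd\mu=2/((j+1)(j+2))$, it also gives $\int g_2\,d\mu=1-1/\tn$. This agrees with the fact that there are exactly $\tn$ eigenvalues.

\subsection{Example 2}
This example shows that Theorem~\ref{thm:Main} fails for every $r\ne2$. Put $\al=s/n$ in \eqref{eqn:Pair}. The variables $nU$ and $nV$ converge, with their moments, to standard exponential variables. Hence $g_2$ tends to
$$
\sum_{\substack{0\le j\le r-1\\ j\text{ even}}}\frac{(r-1)!}{(r-1-j)!\,s^j}\;-\;\mathbf 1_{r\text{ odd}}\,\frac{(r-1)!\,e^{-s}}{s^{r-1}}.
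$$
For $r=1,2,3,4$ this is
$$1-e^{-s},\qquad 1,\qquad 1+\frac{2(1-e^{-s})}{s^2},\qquad 1+\frac6{s^2}.$$
For every $r\ge3$ the limit exceeds one for all $s>0$, and the excess decays only like $s^{-2}$.

\section{The Multiparameter MPP}\label{sec:Multi}
In this section, we turn from local statistics to global ones, for any fixed $r\ge2$. For real $f\in L^2(\mu)$ put
$$N_n(f)=\frac n{\tn}\sum_\la f(\la)-n\int f\,d\mu,$$
where the sum is over the eigenvalues. Let $\Delta$ be the Laplacian of $\PP^r$, normalized to have eigenvalues $-j(j+r)$. On functions of $c=1-\al$ it acts as $c(1-c)\partial_c^2+(1-(r+1)c)\partial_c$. Double integrals below are with respect to $d\mu(\la)\,d\mu(\la')$.

\begin{thm}\label{thm:CLT}
Let $r\ge2$ in Problem~\ref{prob} and let $f\in L^2(\mu)$ be real. Then $N_n(f)$ converges in law to a centred normal variable with variance
$$
\sigma^2(f)=\frac12\iint(f(\la)-f(\la'))^2\,\kappa,\qquad \kappa=\frac{(r-1)^2}{\al}-\frac{(r-1)(r-2)}{\al^2},
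$$
and $\Var N_n(f)\to\sigma^2(f)$. Furthermore, if $f$ is smooth, then
\begin{equation}\label{eqn:Log}
\sigma^2(f)=\iint\Delta f(\la)\,\Delta f(\la')\log\frac1\al .
\end{equation}
\end{thm}
\begin{proof}
First, we compute the variance. Since the number of eigenvalues is constant,
$$\Var N_n(f)=\frac12\iint(f(\la)-f(\la'))^2\,n^2(1-g_2).$$
In \eqref{eqn:Pair} we have $n^2\EE(V-U)\to1-r$, $n^2\EE(V-U)^2\to2$ and $\EE|V-U|^j=O(n^{-j})$. For $n\al\ge1$, omitting the indicator changes $g_2$ by $O((1-\al)^{n-1})$. Thus $n^2(1-g_2)\to\kappa$ pointwise, and $n^2|1-g_2|\le C\al^{-2}$ for $n\al\ge1$. For $n\al<1$,
$$g_2\le\Pr(U<\al)\,\EE(1+V/\al)^{r-1}\le C(n\al)^{2-r}.$$
For smooth $f$ we have $(f(\la)-f(\la'))^2=O(\al)$, and these bounds give $\Var N_n(f)\to\sigma^2(f)$. They also show that $n^2\int|1-g_2|\,d\mu$ is bounded when $r\ge3$. For $r=2$ this follows from \eqref{eqn:Pair2}. Hence $\Var N_n(f)$ and $|\sigma^2(f)|$ are at most $C\int f^2d\mu$, and it suffices to treat smooth $f$.

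Direct differentiation gives $\Delta\log(1/\al)=r-(r-1)/\al$ and $\Delta^2\log(1/\al)=-\kappa$ for $\al>0$. Apply Green's formula twice to the right side of \eqref{eqn:Log}, the second time with $f(\la')-f(\la)$ in place of $f(\la')$. The boundary terms on a sphere of radius $\epsilon$ are $O(\epsilon^{2r-3})$ and vanish in the limit. This proves \eqref{eqn:Log}.

Next, we approximate $N_n(f)$ by traces. For $p\ge1$, let $Y_p(\la)$ be the Wick ordering \cite{Janson} of $n^{-p}\tr(A(\la)^*A(\la))^p$, that is, its component orthogonal to all polynomials of degree less than $2p$ in the entries and their conjugates. By the genus expansion \cite{MS}, a joint cumulant of $j$ such variables is a sum over connected pairings with no pair inside a trace. It is $O(n^{2-j})$, uniformly in the points. For $j=2$ the planar pairings are the $p$ rotations, so that
$$\EE Y_p(\la)Y_{p'}(\la')\to\delta_{pp'}\,p\,c^p.$$
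Consequently,
$$X_P=\sum_{p=1}^P\frac{(-1)^{p-1}}p\int Y_p\,\Delta f\,d\mu$$
is asymptotically normal, with variance tending to
$$\sigma_P^2=\iint\Delta f(\la)\,\Delta f(\la')\sum_{p=1}^P\frac{c^p}p.$$
By \eqref{eqn:Log}, $\sigma_P^2\to\sigma^2(f)$ as $P\to\infty$. We will show that $\EE N_n(f)X_P\to\sigma_P^2$. Then $\EE(N_n(f)-X_P)^2\to\sigma^2(f)-\sigma_P^2$, and the theorem follows.

By the Kac--Rice formula, $\EE N_n(f)Y_p(\la')=n\int f(\la)\psi_p(c)\,d\mu(\la)$, where $\psi_p(c)$ is defined as follows. Rotate so that $A(\la)=A_0$ and $A(\la')=\sqrt cA_0+\sqrt\al A_1$, and fix a unit vector $x$. Then $\psi_p(c)$ is the mean of $Y_p(\la')$ given $A_0x=0$, with weight
$$|\det[\,A_0|_{x^\perp}~~A_1x~\cdots~A_rx\,]|^2/m!\,,$$
where $A_0|_{x^\perp}$ denotes the restriction of $A_0$. This weight has bidegree $(1,1)$ in $A_1$. Only the terms of the Wick polynomial that have degree $0$ or $2$ in $A_1$ can contribute, so $\psi_p$ is a linear combination of $c^p$ and $c^{p-1}$. It has mean zero because $N_n(1)=0$. The function $\Delta c^p=p^2c^{p-1}-p(p+r)c^p$ has the same two properties, and so
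\begin{equation}\label{eqn:Palm}
\psi_p=-\frac{\psi_p(1)}{pr}\,\Delta c^p.
\end{equation}

It remains to find $\psi_p(1)$. Averaging over $A_1,\ldots,A_r$ turns the weight into a constant times the Gram determinant of $A_0|_{x^\perp}$. The eigenvalues $y_1,\ldots,y_n$ of $A_0^*A_0$ thus follow the Laguerre ensemble with weight $y^{r-1}e^{-y}$, conditioned on $y_1=0$. Let $L_j$ be the monic orthogonal polynomials for this weight. Their squared norms are $\nu_j=j!(j+r-1)!$, and $L_j(0)=(-1)^j(j+r-1)!/(r-1)!$.

The Wick ordering of the Schur polynomial of a partition $\theta$ is $\det[L_{\theta_j+n-j}(y_i)]/\det[L_{n-j}(y_i)]$, since this has the same leading part and is orthogonal to all symmetric polynomials of lower degree. The $p$th power sum is the alternating sum of the $p$ hook Schur polynomials. Each hook, with its sign, replaces one column $L_j$ of the determinant by $L_{j+p}$, where $n-p\le j<n$. Expanding along the row $y_1=0$ and using orthogonality gives
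$$
n^p\psi_p(1)=\frac{\sum_{j=n-p}^{n-1}L_{j+p}(0)L_j(0)/\nu_j}{\sum_{j=0}^{n-1}L_j(0)^2/\nu_j}\sim(-1)^p\,p\,r\,n^{p-1}.
$$
By \eqref{eqn:Palm}, $n\psi_p\to(-1)^{p-1}\Delta c^p$ uniformly. Integrating by parts gives $\EE N_n(f)X_P\to\sigma_P^2$, as required.
\end{proof}

\begin{remark}
For $r\ge3$, the sum $\sum f(\la)$ fluctuates on the scale $n^{r-1}$, which exceeds the scale $n^{r/2}$ of independent points. For $r=2$ the scales agree but the variances do not. For $f=|\la_0|^2-1/3$, the variance is asymptotically $3/4$ of its value for $\tn$ independent points. The independence in Theorem~\ref{thm:Main} therefore does not extend to all $\tn$ eigenvalues at once.
\end{remark}

\section{Conclusions}\label{sec:Conclusions}
We have studied the eigenvalues of the multiparameter MPP with independent complex Gaussian entries. Theorem~\ref{thm:Formula} reduced all their correlation functions to integrals of fixed dimension. For two parameters, Theorems~\ref{thm:Decoupling} and~\ref{thm:Scale} evaluated these integrals in the limit, and Theorem~\ref{thm:Main} showed that any fixed number of eigenvalues become independent, uniformly at all scales. This gave Poisson statistics and gap laws for the MPP and for its Kronecker determinants in Theorem~\ref{thm:Poisson}. The two-parameter case separates repulsion, for $r=1$, from attraction, for $r\ge3$, and Theorem~\ref{thm:CLT} described the global fluctuations for every $r\ge2$. Real and non-Gaussian entries, rates of convergence for $k\ge3$, and the full local limit for $r\ge3$ are not treated here.

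\begin{thebibliography}{99}
\bibitem{AZ} K.~Alishahi and M.~Zamani, \emph{The spherical ensemble and uniform distribution of points on the sphere}, Electron. J. Probab., 20 (2015).
\bibitem{Alsubaie} F.~F. Alsubaie, \emph{$\mathcal H_2$ Optimal Model Reduction for Linear Dynamic Systems and the Solution of Multiparameter Matrix Pencil Problems}, PhD thesis, Imperial College London, 2019.
\bibitem{ACGH} E.~Arbarello, M.~Cornalba, P.~A. Griffiths, and J.~Harris, \emph{Geometry of Algebraic Curves, Volume I}, Springer, 1985.
\bibitem{Atkinson} F.~V. Atkinson, \emph{Multiparameter Eigenvalue Problems}, Academic Press, 1972.
\bibitem{AW} J.-M. Aza\"{\i}s and M.~Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.
\bibitem{BT} M.~V. Berry and M.~Tabor, \emph{Level clustering in the regular spectrum}, Proc. Roy. Soc. London A, 356 (1977).
\bibitem{BSZ1} P.~Bleher, B.~Shiffman, and S.~Zelditch, \emph{Universality and scaling of correlations between zeros on complex manifolds}, Invent. Math., 142 (2000).
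\bibitem{BSZ2} P.~Bleher, B.~Shiffman, and S.~Zelditch, \emph{Correlations between zeros and supersymmetry}, Comm. Math. Phys., 224 (2001).
\bibitem{GAJ} S.~K. Gungah, F.~F. Alsubaie, and I.~M. Jaimoukha, \emph{On the two-parameter matrix pencil problem}, arXiv:2406.17879, 2024.
\bibitem{HeKP} H.~He, D.~Kressner, and B.~Plestenjak, \emph{Randomized methods for computing joint eigenvalues, with applications to multiparameter eigenvalue problems and root finding}, arXiv:2409.00500, 2024.
\bibitem{HKP} M.~E. Hochstenbach, T.~Ko\v{s}ir, and B.~Plestenjak, \emph{Numerical methods for rectangular multiparameter eigenvalue problems, with applications to finding optimal ARMA and LTI models}, arXiv:2212.01867, 2022.
\bibitem{Howe} R.~Howe, \emph{Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond}, in The Schur Lectures, Israel Math. Conf. Proc. 8, 1995.
\bibitem{Janson} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
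\bibitem{Krishnapur} M.~Krishnapur, \emph{From random matrices to random analytic functions}, Ann. Probab., 37 (2009).
\bibitem{LSZ} P.~Littelmann, H.-J. Sommers, and M.~R. Zirnbauer, \emph{Superbosonization of invariant random matrix ensembles}, Comm. Math. Phys., 283 (2008).
\bibitem{McCarthy} J.~E. McCarthy, \emph{Random commuting matrices}, preprint, 2023.
\bibitem{MS} J.~A. Mingo and R.~Speicher, \emph{Free Probability and Random Matrices}, Springer, 2017.
\bibitem{Nicolai} H.~Nicolai, \emph{On a new characterization of scalar supersymmetric theories}, Phys. Lett. B, 89 (1980).
\bibitem{PS} G.~Parisi and N.~Sourlas, \emph{Supersymmetric field theories and stochastic differential equations}, Nuclear Phys. B, 206 (1982).
\bibitem{PV} B.~Plestenjak and C.~Vermeersch, \emph{Homotopy for rectangular multiparameter eigenvalue problems}, arXiv:2610.15040, 2026.
\bibitem{RV} B.~Rider and B.~Vir\'ag, \emph{Complex determinantal processes and $H^1$ noise}, Electron. J. Probab., 12 (2007).
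\bibitem{Shapiro} B.~Shapiro and M.~Shapiro, \emph{On eigenvalues of rectangular matrices}, Proc. Steklov Inst. Math., 267 (2009).
\bibitem{VDD} C.~Vermeersch, S.~De, and B.~De Moor, \emph{Rectangular multispectral perturbation theory}, arXiv:2605.21013, 2026.
\end{thebibliography}
\end{document}
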